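# Fisher Information and the Estimation of the Score Function from Samples with Unknown Locations

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider $N$ independent samples of size $n$, drawn from unknown and arbitrary translates of one distribution $F$. Let $f$ be its density, $Q$ its quantile function, $I(F)$ its Fisher information, and $J(u)=f'(Q(u))/f(Q(u))$. Assume that $J$ has Lipschitz constant at most $K$ near a fixed $y\in(0,1)$, that $N/n^{3/2}\to\infty$, and that $\log N=o(n)$. We prove that the local minimax root mean square error of estimating $J(y)$ is asymptotically

$$\frac{\pi}{2}\,\frac{K f(Q(y))}{\big(I(F)\,n\log(N/n^{3/2})\big)^{1/2}} .$$

This holds at every $F$ with finite information whose density is positive and twice continuously differentiable, and has $|J'|<K$, on the range concerned. The risk is taken over weak neighbourhoods of $F$, which shrink after $n\to\infty$. A single sequence of estimators attains the bound at all such $F$.

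## 1. Introduction

Let $F$ be a distribution function with density $f$ and quantile function $Q$, and put

$$h(u)=f(Q(u)),\qquad J(u)=h'(u)=\frac{f'(Q(u))}{f(Q(u))},\qquad 0<u<1. \tag{1.1}$$

Up to its sign, $J$ is the score function of rank statistics (cf. Hájek and Šidák, 1967), and $\int_0^1J^2$ is the Fisher information when $f$ is absolutely continuous. Csörgő and Révész (1986) estimated both by a nearest neighbour method and proved strong consistency. In their condition (3.35) they considered the case $|J'|\le K$. Minimax rates for the score of a single log-concave sample have since been found, up to logarithms, by Lewis et al. (2025).

The function $J$, unlike $f$ or $f'/f$, is unchanged by a translation of $F$. So is the estimator of Csörgő and Révész, which involves only differences of order statistics. It is therefore natural to combine samples whose locations are unknown, that is, to observe

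$$X_{ij}=\theta_i+\xi_{ij},\qquad 1\le i\le N,\quad 1\le j\le n, \tag{1.2}$$

where the $\xi_{ij}$ are i.i.d. with law $F$ and the $\theta_i$ are arbitrary constants. *How accurately can $J(y)$ then be estimated, and which feature of $F$ decides this?* If the $\theta_i$ were known, the optimal error for Lipschitz $J$ would be of order $(Nn)^{-1/5}$ (cf. Stone, 1980).

The model (1.2) goes back to Neyman and Scott (1948). For fixed $n$ it has been studied through the identity of Kotlarski (1967), under lower bounds on characteristic functions (Li and Vuong, 1998; Comte and Kappus, 2015). Capitao-Miniconi et al. (2024) replace these bounds by a tail condition on random $\theta_i$. Jochmans and Weidner (2018) let $n$ grow and estimate the law of the $\theta_i$.

The closest results we know concern two other models. For a mixture of binomial laws, Vinayak et al. (2019) found minimax rates of orders $1/n$ and $(n\log N)^{-1/2}$; Lee and Kennedy (2026) treat smooth mixing densities. For deconvolution with known supersmooth noise, Butucea and Tsybakov (2008) found exact constants determined by the bias. We know of no exact constant for (1.2).

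We shall prove (cf. Consequence 4.1) that, when $N/n^{3/2}\to\infty$ and $\log N=o(n)$, the local minimax error at a regular $F$ is

$$\frac{\gamma(F)+o(1)}{\big(n\log(N/n^{3/2})\big)^{1/2}},\qquad \gamma(F)=\frac{\pi}{2}\,\frac{K\,h(y)}{I(F)^{1/2}} . \tag{1.3}$$

Thus the accuracy at one point depends on the Fisher information of the whole distribution, tails included.

The formula has the following informal explanation. A sample can be aligned with an error of variance $1/(nI)$, and this damps an oscillation of frequency $T$ by the factor $\exp(-T^2/2nI)$. Frequencies up to $T=(In\log(N/n^{3/2}))^{1/2}$ remain visible. They determine a function to within $\pi/(2T)$ times its Lipschitz constant.

However, the law of the alignment error depends on the unknown $F$, and the damping factor may be far smaller than the error of any normal approximation. Our proofs use no such approximation. The upper bound rests on an unbiased estimator, and the lower bound on translating the sample by an imaginary amount.

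## 2. Preliminaries on the Model

Fix $K>0$, $y\in(0,1)$ and $\Delta=[y-\rho,y+\rho]\subset(0,1)$ with $\rho>0$. We use conditions (a) on the distribution and a condition (b) on the sample sizes:

(a.i) $Q(y)=0$, and $Q$ has a positive continuous derivative on $\Delta$;

(a.ii) $h=1/Q'$ has a derivative $J$ on $\Delta$, and $|J(u)-J(u')|\le K|u-u'|$ there;

(a.iii) $F$ has a positive, twice continuously differentiable density in a neighbourhood of $Q(\Delta)$, and $|J'|<K$ on $\Delta$;

(b) $N=N_n$ is such that $\tau=N/n^{3/2}\to\infty$ and $\ell=\log\tau=o(n)$.

Let $\mathcal F$ be the class defined by (a.i) and (a.ii). We call $F\in\mathcal F$ *regular* if it also satisfies (a.iii).

*Remark 2.1.* The condition $Q(y)=0$ is only a normalization, since a shift is absorbed by the $\theta_i$. Inside $Q(\Delta)$ every $F\in\mathcal F$ has the density $f=h(F)$, and $\psi:=f'/f=J(F)$. Nothing is assumed elsewhere.

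Let $d_L$ be the Lévy distance, and put $\mathcal U(F_0,d)=\{F\in\mathcal F:d_L(F,F_0)<d\}$. For an estimator $J_n$ based on (1.2), define

$$R_n(J_n;\mathcal U)=(n\ell)^{1/2}\sup_{F\in\mathcal U}\ \sup_{\theta\in\mathbb R^N}\big(\mathrm E(J_n-J(y))^2\big)^{1/2}.$$

We take $I(F)$ in the following sense, and put $\gamma(F)=0$ when $I(F)=\infty$.

**Lemma A** (Huber, 1981; Chap. 4, Theorem 4.2). *Let $I(F)=\sup(\int\phi'\,dF)^2/\int\phi^2dF$, the supremum being over compactly supported $C^1$ functions with $\int\phi^2dF>0$. Then $I(F)<\infty$ if and only if $F$ has an absolutely continuous density with $\int(f'/f)^2f<\infty$, and in that case $I(F)$ equals this integral.*

**Lemma B** (classical; cf. Vaaler, 1985). *There is an odd real entire function $H$ of exponential type 1 with $\int|H(x)-\operatorname{sgn}x|\,dx=\pi$.*

**Lemma 2.1.** *If $F_j,F_0\in\mathcal F$ and $F_j\to F_0$ weakly, then $h_j\to h_0$ and $J_j\to J_0$ uniformly on $\Delta$.*

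*Proof.* We have $Q_j\to Q_0$ in the interior of $\Delta$. Since $h_j(y\pm\rho)>0$, condition (a.ii) gives $\rho|J_j(y)|\le h_j(y)+K\rho^2/2$. Hence $h_j\ge h_j(y)/2-K\rho^2$ on the middle half of $\Delta$. The increment of $Q_j$ over that half has a positive limit, so $h_j(y)$ and $J_j(y)$ are bounded.

By the Arzelà–Ascoli theorem, each subsequence has a further one along which $h_j\to h_*\ge0$ in $C^1(\Delta)$. Convergence of $Q_j$ shows that $h_*\not\equiv0$, and that $h_*=h_0$ wherever $h_*>0$. As $\min_\Delta h_0>0$, continuity gives $h_*=h_0$. ∎

We write $\hat\phi(\omega)=\int e^{-i\omega x}\phi(x)dx$. Fix an even function $v$ with $v(0)=1$, $\hat v\in C_c^\infty(-1,1)$, $\hat v\ge0$ and $\hat v(0)>0$. It is entire, decreases rapidly in horizontal strips, and satisfies $|v|\le1$ on $\mathbb R$. The letters $c,C$ denote positive constants that do not depend on $n$, on $\theta$, or on the member of the neighbourhood under discussion.

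## 3. The Estimators and their Accuracy

Throughout this section assume (b). Fix $F_0\in\mathcal F$, $\varepsilon\in(0,1/4)$ and $g>0$ with $g^2<I(F_0)$. We first need a window.

**Lemma 3.1.** *There is a real even $\Lambda$ with $\hat\Lambda\in C_c^\infty(-1,1)$ and $\int\Lambda=1$ such that, for every Lipschitz function $\chi$,*

$$\Big|\int\Lambda\chi-\chi(0)\Big|\le(\pi/2+\varepsilon)\operatorname{Lip}\chi. \tag{3.1}$$

*Moreover, $|\Lambda^{(j)}(z)|\le C/(1+z^2)$ uniformly in $j\ge0$.*

*Proof.* Put $\Lambda_0=v/\int v$ and $H_0(x)=2\int_0^x\Lambda_0$. The function $H-H_0$ is odd, integrable and of type at most 1. By the Paley–Wiener theorem its transform vanishes outside $[-1,1]$. Therefore

$$\phi(x)=(H-H_0)((1-2\eta)x)\,v(\eta x)$$

has $\hat\phi\in C_c^\infty(-1,1)$, and $\phi\to H-H_0$ in $L^1$ as $\eta\downarrow0$. With $\Lambda=\Lambda_0+\phi'/2$, integration by parts gives

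$$\int\Lambda\chi-\chi(0)=\tfrac12\int(\operatorname{sgn}-H_0-\phi)\chi'.$$

This proves (3.1) for small $\eta$. The last assertion holds because $\omega^j\hat\Lambda(\omega)$ and its second derivative are bounded uniformly in $j$. ∎

By Lemma A, after smoothing, scaling and centring, there is a $C^\infty$ function $A$, constant outside a compact interval, with

$$\int A\,dF_0=0,\qquad\int A^2dF_0<1,\qquad-\int A'dF_0=g.$$

For $F\in\mathcal F$ put

$$G(t)=\int A(x-t)\,dF(x),\qquad \sigma^2(t,u)=\int(A(x-t)-u)^2dF(x).$$

By weak continuity and Lemma 2.1, we can choose $\beta>0$ and then $d>0$ with the following properties, where $\beta'=g\beta/32$. For $F\in\mathcal U(F_0,d)$, the functions $h$, $1/h$ and $|J|$ are at most $C_0$ on $\Delta$, and $[-\beta,\beta]$ lies inside $Q(\Delta)$. Further, for $|t|\le\beta$ and $|u|\le\beta'$,

$$f(t)\le(1+\varepsilon)h_0(y),\quad|G'(t)-g|\le\varepsilon g,\quad\sigma^2(t,u)\le1,\quad|G(0)|\le\beta'. \tag{3.2}$$

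For such $u$, the equation $G(t_u)=u$ has a unique solution in $[-\beta,\beta]$, and $|t_u|\le2|u-G(0)|/g\le\beta/8$.

Now set

$$m_1=[\varepsilon n],\quad m=[(1-3\varepsilon)n],\quad\Omega=((1-\varepsilon)m\ell)^{1/2},\quad w=n^{-1/2}\ell^{-1},$$

and $\Lambda_\Omega(z)=\Omega\Lambda(\Omega z)$. Split each sample into blocks of sizes $m_1$, $m_1$ and $n-2m_1$. Let $\tilde t$ be the empirical $y$-quantile of the first block. Denote the members of the second block by $X_j'$ and those of the third by $X_j''$.

Take a smooth density $\lambda$ supported in $[-1,1]$ and, for each sample, an independent Poisson variable $M$ with mean $m$. Define

$$e_0(t)=\frac1{m_1w}\sum_j\lambda\Big(\frac{X_j'-t}{w}\Big),\qquad e_1(t)=e_0'(t),$$

$$U(t)=\frac1{2\pi}\int\hat\Lambda(\omega/\Omega)\prod_{j\le M}\Big(1+\frac{i\omega}{m}\big(A(X_j''-t)-u\big)\Big)d\omega, \tag{3.3}$$

$$S_\nu^\circ=\int_{|t-\tilde t|\le\beta/2}U(t)e_\nu(t)\,dt,\qquad S_\nu=S_\nu^\circ\,1\{M\le n-2m_1\},\qquad\nu=0,1.$$

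To define $U$ and $S^\circ_\nu$ for all $M$, we extend the third block by fictitious independent observations. The statistics $S_\nu$ do not use these. They are real and translation invariant, so in the proofs we take $\theta_i=0$. The product in (3.3) is the familiar Poisson device for estimating an exponential without bias (cf. Wagner, 1987).

**Lemma 3.2.** *We have $\mathrm EU(t)=\Lambda_\Omega(G(t)-u)$ and*

$$\|U(t)\|_2\le\frac{C\,\Omega\exp(\Omega^2\sigma^2(t,u)/2m)}{1+\Omega^2(G(t)-u)^2}. \tag{3.4}$$

*Proof.* Write $z=G(t)-u$. The product in (3.3) has mean $e^{i\omega z}$, which gives the first claim. Two such products, taken at $\omega$ and $\omega'$, have product moment $\exp(i(\omega+\omega')z-\omega\omega'\sigma^2/m)$. Expanding in powers of $\omega\omega'$, we obtain

$$\mathrm EU(t)^2=\sum_{j\ge0}\frac{(\sigma^2/m)^j}{j!}\big(\Lambda_\Omega^{(j)}(z)\big)^2.$$

Now apply the last assertion of Lemma 3.1. ∎

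**Lemma 3.3.** *Put $r=f(t_u)/G'(t_u)$. Uniformly in $F\in\mathcal U(F_0,d)$ and $|u|\le\beta'$,*

$$\mathrm ES_\nu^2=o(N/(n\ell)),\qquad \mathrm ES_0=r+o(1), \tag{3.5}$$

$$\big|\mathrm E(S_1-\psi(t_u)S_0)\big|\le r\Big(\frac\pi2+\varepsilon\Big)\frac{1+\varepsilon}{1-\varepsilon}\,\frac{Kh_0(y)}{g\Omega}+o((n\ell)^{-1/2}). \tag{3.6}$$

*Proof.* The events $\{|\tilde t|>\beta/4\}$ and $\{M>n-2m_1\}$ have probability at most $Ce^{-cn}$. We always have $\sigma^2\le C$ and $|e_\nu|\le Cw^{-2}$. So, given any value of $\tilde t$, (3.4) bounds the $L^2$ norm of $S^\circ_\nu$ by $C\Omega w^{-2}e^{C\ell}=e^{o(n)}$. By Schwarz's inequality, the two events change the means by $O(e^{-cn})$. Also,

$$\mathrm ES_\nu^2\le\mathrm E\big(S_\nu^{\circ2};\,|\tilde t|\le\beta/4\big)+O(e^{-cn}).$$

It therefore suffices to study $S_\nu^\circ$ given a value $|\tilde t|\le\beta/4$.

The range of integration then contains $[-\beta/4,\beta/4]$ and lies in $[-3\beta/4,3\beta/4]$. Since $f$ and $f'$ are bounded and Lipschitz on $[-\beta,\beta]$, on this range

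$$\mathrm Ee_\nu(t)=f^{(\nu)}(t)+O(w),\qquad\mathrm Ee_\nu(t)^2\le C(1+n^{-1}w^{-3})\le Cn^{1/2}\ell^3.$$

The processes $U$ and $e_\nu$ are independent. By Minkowski's inequality, (3.2) and (3.4),

$$\mathrm ES_\nu^{\circ2}\le C\tau^{1-\varepsilon}n^{1/2}\ell^3=o(N/(n\ell)).$$

For the means, substitute $z=G(t)-u$, with inverse $t(z)$. The new range contains $|z|\le g\beta/16$. Put $r(z)=f(t(z))/G'(t(z))$ and $\chi(z)=\psi(t(z))-\psi(t_u)$. Then

$$\mathrm ES_0^\circ=\int\Lambda_\Omega\, r(z)\,dz+O(w),\qquad\mathrm E(S_1^\circ-\psi(t_u)S_0^\circ)=\int\Lambda_\Omega\,\chi(z)\,r(z)\,dz+O(w).$$

The function $r(z)$ is Lipschitz with $r(0)=r$, which completes the proof of (3.5). Next, $\chi(0)=0$, and by (a.ii) and (3.2),

$$\operatorname{Lip}\chi\le\frac{(1+\varepsilon)Kh_0(y)}{(1-\varepsilon)g}.$$

Replacing $r(z)$ by $r$ in the second integral costs $O(\Omega^{-2})$. So does extending $\chi$ by constants and integrating over $\mathbb R$. Now (3.1) gives (3.6), because $w+\Omega^{-2}=o((n\ell)^{-1/2})$. ∎

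It remains to choose $u$ so that $t_u$ is close to $Q(y)=0$. Average $m_1^{-1}\sum_jA(X_j'-\tilde t)$ over the first $n$ samples, and let $\hat u$ be the projection of this average on $[-\beta',\beta']$.

**Lemma 3.4.** *Uniformly in $F\in\mathcal U(F_0,d)$, we have $\mathrm E(\hat u-G(0))^2\le Cn^{-2}$.*

*Proof.* Write $\tilde t=Q(Y)$, where $Y$ is a uniform order statistic. Both $|\mathrm EY-y|$ and $\mathrm E(Y-y)^2$ are $O(1/n)$. The function $G\circ Q$ is bounded and has a Lipschitz derivative on $\Delta$. Hence, for all values of $Y$,

$$|G(Q(Y))-G(0)-G'(0)Q'(y)(Y-y)|\le C(Y-y)^2.$$

Given $Y$, a term of the average has mean $G(Q(Y))$ and variance $O(1/n)$. Thus its bias and variance are $O(1/n)$. There are $n$ independent terms, and projection does not increase the error. ∎

**Lemma 3.5.** *Let $F_0\in\mathcal F$ and $q>\gamma(F_0)$. There are $d>0$ and uniformly bounded estimators $J_n$, invariant under translation of each sample and not using the last sample, such that*

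$$\limsup_n R_n(J_n;\mathcal U(F_0,d))<q.$$

*Proof.* Take $u=\hat u$, and let $\bar S_\nu$ be the average of $S_\nu$ over the samples $n+1,\dots,N-1$. Let $J_n$ be $\bar S_1/\bar S_0$ projected on $[-C_0,C_0]$, or zero if $\bar S_0=0$.

Condition on $\hat u$. By (3.5), both averages have variance $o(1/(n\ell))$. Since $r\ge c$, the event $|\bar S_0-r|>\varepsilon r$ has probability $o(1/(n\ell))$. Off this event,

$$|J_n-\psi(t_{\hat u})|\le\frac{|\bar S_1-\psi(t_{\hat u})\bar S_0|}{(1-\varepsilon)r}.$$

Moreover, $\|\psi(t_{\hat u})-J(y)\|_2\le C/n=o((n\ell)^{-1/2})$ by Lemma 3.4 and (b). Hence (3.6) gives

$$\limsup_n R_n(J_n;\mathcal U(F_0,d))\le\Big(\frac\pi2+\varepsilon\Big)\frac{(1+\varepsilon)Kh_0(y)}{(1-\varepsilon)^{5/2}(1-3\varepsilon)^{1/2}g}.$$

This is less than $q$ for suitable $g$ and $\varepsilon$. Averaging $J_n$ over the Poisson variables removes the randomization and does not increase the risk. ∎

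One further sample removes the dependence on $F_0$.

**Theorem 3.1.** *Under (b) there is a single sequence of estimators $J_n$, invariant under translation of each sample, such that for every $F_0\in\mathcal F$*

$$\lim_{d\downarrow0}\limsup_{n\to\infty}R_n(J_n;\mathcal U(F_0,d))\le\gamma(F_0). \tag{3.7}$$

*Proof.* The space $(\mathcal F,d_L)$ is separable. For each rational $q>0$, we can therefore cover $\{F:\gamma(F)<q\}$ by countably many balls $\mathcal U(F_0,d/3)$, with $F_0$ and $d$ as in Lemma 3.5. List all the resulting centres, radii, bounds and estimators as $(F_j,d_j,q_j,J_n^{(j)})$, $j\ge1$. Let $j_n\to\infty$ so slowly that, for all $j\le j_n$,

$$d_j\ge n^{-1/4},\qquad|J_n^{(j)}|\le n,\qquad R_n(J_n^{(j)};\mathcal U(F_j,d_j))\le q_j.$$

Let $\hat F$ be the empirical distribution of the last sample, centred at its $y$-quantile. Among the $j\le j_n$ with $d_L(\hat F,F_j)<2d_j/3$, select the first one with the smallest $q_j$, and put $J_n=J_n^{(j)}$. If there is none, put $J_n=0$.

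Fix $F_0$ and a rational $q>\gamma(F_0)$. For some $j^*$ with $q_{j^*}=q$ and all small $d$, we have $\mathcal U(F_0,d)\subset\mathcal U(F_{j^*},d_{j^*}/3)$. Let $F\in\mathcal U(F_0,d)$. By Lemma 2.1 and the Dvoretzky–Kiefer–Wolfowitz inequality, $d_L(\hat F,F)<n^{-1/4}/3$ except with probability $Ce^{-c\sqrt n}$.

On this event, for large $n$, the index $j^*$ is eligible. The selected $j$ thus satisfies $q_j\le q$ and $F\in\mathcal U(F_j,d_j)$. By independence, the conditional mean square error is at most $q^2/(n\ell)$. The exceptional event contributes $O(n^2e^{-c\sqrt n})$. Letting $q\downarrow\gamma(F_0)$ proves (3.7). ∎

## 4. Optimality of the Constant

Let $V=(\xi_2-\xi_1,\dots,\xi_n-\xi_1)$ be the vector of differences of one sample.

**Lemma 4.1.** *Let $F_+,F_-\in\mathcal F$, and let $\alpha$ be the total variation distance between the laws of $N$ independent copies of $V$ under $F_+$ and under $F_-$. Then every estimator satisfies*

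$$\max_\pm\sup_\theta\mathrm E_\pm(J_n-J_\pm(y))^2\ge\tfrac14(1-\alpha)(J_+(y)-J_-(y))^2.$$

*Proof.* Make the $\theta_i$ independent and uniform on $[-L,L]$. A sample is equivalent to $(V,\theta+\xi_1)$. Its law is within $\mathrm E\min(1,|\xi_1|/2L)$ of that of $(V,\theta)$ in total variation. So the distance between the two laws of the data has upper limit at most $\alpha$ as $L\to\infty$. Now integrate

$$\tfrac12\sum_\pm(J_n-J_\pm(y))^2\ge\tfrac14(J_+(y)-J_-(y))^2$$

against the minimum of these two laws. ∎

We shall repeatedly use the identity

$$J'(F(x))=\frac{f''(x)}{f(x)^2}-\frac{f'(x)^2}{f(x)^3}. \tag{4.1}$$

Fix a regular $F_0$ with $I(F_0)<\infty$, and fix $d>0$ and $\varepsilon\in(0,1/4)$. We first move to a more convenient centre.

**Lemma 4.2.** *There is a regular $F_1\in\mathcal U(F_0,d/2)$, with an entire density $f_1$ that is positive on $\mathbb R$ and bounded in horizontal strips, such that*

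$$|J_1'(y)|<\varepsilon K,\qquad f_1(0)\ge(1-\varepsilon)h_0(y),\qquad I_1:=I(F_1)\le(1+\varepsilon)I(F_0),$$

$$D(\kappa):=\int\frac{|f_1(x+i\kappa)|^2}{f_1(x)}\,dx=1+\kappa^2I_1+O(\kappa^4),\qquad\kappa\to0. \tag{4.2}$$

*For small $\kappa$, the probability densities $\mu(x)=|f_1(x+i\kappa)|^2/(D(\kappa)f_1(x))$ satisfy $\mu(x)\le C$ and $|\mu(x)-\mu(0)|\le C|x|$.*

*Proof.* Choose $\eta_0>0$ with $(1+\eta_0)|J_0'(y)|<K$. There is an even $B\in C_c^\infty$ with $\int B=0$, $B''(0)=1$ and $-\eta_0\le B''\le1$. Indeed, take for $B''$ a narrow even bump of height 1, and cancel its moments of orders 0 and 2 by small multiples of two fixed even bumps away from the origin. Put

$$f_2(x)=f_0(x)-f_0(0)^2J_0'(y)\,\eta^2B(x/\eta).$$

As $\eta\to0$, $f_2-f_0\to0$ in $C^1$ and $I(F_2)\to I(F_0)$. On the modified interval, (4.1) gives

$$J_2'(F_2(x))=J_0'(y)(1-B''(x/\eta))+o(1).$$

Hence for small $\eta$ the law $F_2$ is regular, and $J_2'(y)$ is as small as we please.

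Let $f_1$ be the convolution of $f_2$ with a centred normal density of small variance $s^2$, recentred so that $Q_1(y)=0$. Convolution does not increase the information, and $f_1\to f_2$ in $C^2$ near $Q_0(\Delta)$ as $s\to0$. This gives regularity, closeness to $F_0$ and the three inequalities.

Let $X$ have density $f_1$, and let $s^2Y$ be its normal component. Then

$$\frac{f_1(x+i\kappa)}{f_1(x)}=e^{\kappa^2/2s^2}\,\mathrm E(e^{-i\kappa Y}\mid X=x),\qquad\mathrm E(Y\mid X=x)=-\frac{f_1'(x)}{f_1(x)}.$$

If $Y'$ is a conditionally independent copy of $Y$ given $X$, it follows that

$$D(\kappa)=e^{\kappa^2/s^2}\,\mathrm E\cos\kappa(Y-Y'),\qquad\mathrm E(Y-Y')^2=2s^{-2}-2I_1.$$

This proves (4.2). The same representation gives boundedness in strips and $\mu\le Cf_1\le C$. Since $\mu$ is uniformly Lipschitz near 0, the last bound follows. ∎

Let $W$ be a Fejér mean of the series $\frac4\pi\sum_{k\text{ odd}}k^{-3}\sin kz$, $k\ge1$, whose second derivative is $-\operatorname{sgn}\sin z$. If the order of the mean is large enough, then

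$$W(z+\pi)=-W(z),\quad W(0)=0,\quad|W''|\le1,\quad W'(0)\ge(1-\varepsilon)\pi/2.$$

Assume (b), and define

$$T=((1+\varepsilon)I_1n\ell)^{1/2},\qquad\kappa=\frac{T}{nI_1},\qquad a=\frac{(1-2\varepsilon)Kf_1(0)}{T^2},$$

$$\delta(x)=aW(Tx)\,v(x/\kappa),\qquad f_\pm=f_1(1\pm\delta)/c_\pm,$$

where $c_\pm$ are normalizing constants. Note that

$$\kappa\to0,\qquad na\to0,\qquad T\kappa=n\kappa^2I_1=(1+\varepsilon)\ell\to\infty. \tag{4.3}$$

**Lemma 4.3.** *For large $n$ the laws $F_\pm$, recentred at their $y$-quantiles, belong to $\mathcal U(F_0,d)$, and*

$$\tfrac12(J_+(y)-J_-(y))=aTW'(0)+O(T^{-2}).$$

*Proof.* Uniformly in $x$, we have $\delta=O(T^{-2})$, $\delta'=O(T^{-1})$ and

$$\delta''(x)=aT^2W''(Tx)v(x/\kappa)+o(1).$$

By (4.1), uniformly on compact sets,

$$J_\pm'(F_\pm(x))=J_1'(F_1(x))\pm\delta''(x)/f_1(x)+o(1).$$

In a small fixed neighbourhood of 0, the two terms on the right have moduli at most $\varepsilon K$ and $(1-3\varepsilon/2)K+o(1)$. Outside it, $\delta''\to0$ uniformly. Since $F_1$ is regular and $\sup|F_\pm-F_1|=O(T^{-2})$, membership follows.

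Before recentring, $Q_\pm(y)=O(T^{-2})$, and $\psi_\pm$ is uniformly Lipschitz near 0. Therefore $J_\pm(y)=\psi_1(0)\pm\delta'(0)+O(T^{-2})$, and $\delta'(0)=aTW'(0)$. ∎

The next lemma is the main step. The integral (4.2) is that of Chapman and Robbins (1951), taken at an imaginary shift.

**Lemma 4.4.** *For the pair $F_\pm$, the distance $\alpha$ of Lemma 4.1 tends to zero.*

*Proof.* For $x=(0,x_2,\dots,x_n)$ put

$$p(x)=\int\prod_jf_1(x_j+t)\,dt,\qquad p_\pm(x)=\int\prod_jf_1(x_j+t)(1\pm\delta(x_j+t))\,dt.$$

The densities of $V$ under $F_1$ and $F_\pm$ are $p$ and $p_\pm/c_\pm^n$. Since $na\to0$, both $p_\pm/p$ and $c_\pm^n$ lie in $[1/2,2]$ for large $n$. The squared Hellinger distance between the two laws of $V$ is therefore at most $C\int(p_+-p_-)^2/p$. So it suffices to prove that

$$N\int(p_+-p_-)^2/p\to0. \tag{4.4}$$

For $x\in\mathbb R^n$, $z\in\mathbb C$ and $\phi\in\mathbb R$, define

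$$\zeta_j=aW(Tx_j+\phi)\,v\Big(\frac{x_j+z}{\kappa}\Big),\qquad\Gamma(x,z,\phi)=\prod_j(1+\zeta_j)-\prod_j(1-\zeta_j).$$

This is a trigonometric polynomial in $\phi$ which changes sign when $\phi$ increases by $\pi$. Hence

$$\Gamma=\sum_{k\text{ odd}}\Gamma_k(x,z)e^{ik\phi},\qquad\Gamma_k(x+t\mathbf 1,z)=e^{ikTt}\Gamma_k(x,z+t)\quad(t\in\mathbb R),$$

where $\mathbf 1=(1,\dots,1)$. Consequently,

$$p_+(x)-p_-(x)=\sum_{k\text{ odd}}\int e^{ikTt}\,\Gamma_k(x,t)\prod_jf_1(x_j+t)\,dt.$$

Each integrand is entire in $t$ and decreases rapidly in horizontal strips. Move the $k$-th line of integration to $\operatorname{Im}t=\kappa_k:=\kappa\operatorname{sgn}k$, and divide by $p$. With $\xi$ a sample from $F_1$, this gives

$$\frac{p_+-p_-}{p}(V)=\sum_{k\text{ odd}}e^{-|k|T\kappa}\,\mathrm E\Big(\Gamma_k(\xi,i\kappa_k)\prod_j\frac{f_1(\xi_j+i\kappa_k)}{f_1(\xi_j)}\ \Big|\ V\Big).$$

Apply the inequalities of Minkowski and Jensen, and recall that $\Gamma_k$ is a Fourier coefficient of $\Gamma$. We obtain

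$$\int\frac{(p_+-p_-)^2}{p}\le Ce^{-2T\kappa}D(\kappa)^n\sup_{\phi,\pm}\mathrm E_\mu|\Gamma(\xi,\pm i\kappa,\phi)|^2, \tag{4.5}$$

where under $\mathrm E_\mu$ the $\xi_j$ are independent with density $\mu$.

At $z=\pm i\kappa$, the variables $\zeta_j$ satisfy $|\zeta_j|\le Ca$ and $\mathrm E_\mu|\zeta_j|^2\le Ca^2\kappa$. As $T\kappa>1$, the support of $\hat v$ gives

$$\int W(Tx+\phi)\,v(x/\kappa\pm i)\,dx=0.$$

We may thus replace $\mu(x)$ by $\mu(x)-\mu(0)$ in $\mathrm E_\mu\zeta_j$, and Lemma 4.2 yields $|\mathrm E_\mu\zeta_j|\le Ca\kappa^2$. Since $na\to0$, independence shows that each product $\prod(1\pm\zeta_j)$ has variance at most $Cna^2\kappa$ and mean $1+O(na\kappa^2)$. Hence

$$\mathrm E_\mu|\Gamma|^2\le C(na^2\kappa+n^2a^2\kappa^4)\le Cn^{-3/2}.$$

Finally, (4.2) and (4.3) give $e^{-2T\kappa}D(\kappa)^n=\tau^{-1-\varepsilon+o(1)}$. By (4.5), the left side of (4.4) is at most $C\tau^{-\varepsilon+o(1)}$, which tends to zero. ∎

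**Theorem 4.1.** *Assume (b), and let $F_0$ be regular. For every $d>0$ and every sequence of estimators,*

$$\liminf_{n\to\infty}R_n(J_n;\mathcal U(F_0,d))\ge\gamma(F_0).$$

*Proof.* We may assume $I(F_0)<\infty$. By Lemmas 4.1–4.4, the lower limit is at least

$$\lim_n(n\ell)^{1/2}aTW'(0)\ge\frac{(1-2\varepsilon)(1-\varepsilon)^2}{1+\varepsilon}\,\gamma(F_0).$$

Let $\varepsilon\downarrow0$. ∎

Theorems 3.1 and 4.1 together give the precise form of (1.3).

**Consequence 4.1.** *Under (b), for every regular $F_0$,*

$$\lim_{d\downarrow0}\liminf_n\inf_{J_n}R_n(J_n;\mathcal U(F_0,d))=\lim_{d\downarrow0}\limsup_n\inf_{J_n}R_n(J_n;\mathcal U(F_0,d))=\gamma(F_0).$$

*The estimators of Theorem 3.1 attain this limit.*

For example, at the median of a normal law satisfying (a.iii), the constant is $K(\pi/8)^{1/2}$. If $I(F_0)=\infty$, as for a density with a jump anywhere, the constant is zero. Its largest value is also explicit.

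**Consequence 4.2.** *The supremum of $\gamma(F)$, over $\mathcal F$ or over its regular members, is $\frac\pi2K(y(1-y))^{1/2}$.*

*Proof.* If $I(F)<\infty$, then $h(y)=\int\psi(x)(1\{x\le0\}-y)\,dF(x)$. Schwarz's inequality gives $h(y)^2\le y(1-y)I(F)$.

Conversely, take a smooth decreasing $J$ with integral zero that approximates $1\{u<y\}-y$ in $L^2(0,1)$. Then $h(u)=\int_0^uJ$ defines a distribution for which $h(y)^2/I(F)$ is close to $y(1-y)$. Multiplying $J$ by a small constant ensures (a.iii) and preserves this ratio. ∎

Some upper restriction on $N$ is necessary in Consequence 4.1. The following result shows that the formula fails when $\log N/n\to\infty$.

**Theorem 4.2.** *Let $F_0$ be regular and $d>0$. There is $c>0$ such that, for all $n\ge2$ and $N\ge1$, every estimator of $J(y)$ has maximal root mean square error at least $c/n$ over $F\in\mathcal U(F_0,d)$ and $\theta\in\mathbb R^N$.*

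*Proof.* Convolve $F_0$ with a sufficiently concentrated dilation of the density $v^2/\int v^2$, and recentre. This gives a regular $F_1\in\mathcal U(F_0,d/2)$ with $\hat f_1$ supported in some interval $[-b,b]$. Put

$$f_\pm(x)=f_1(x)(1\pm\eta T^{-2}\sin Tx),\qquad T=Cn,\quad C>b.$$

These are densities. For small $\eta$ and large $C$, the argument of Lemma 4.3 shows that the recentred laws lie in $\mathcal U(F_0,d)$ and that $J_+(y)-J_-(y)\ge\eta/T$.

The function $t\mapsto\prod_jf_1(x_j+t)$ has its spectrum in $[-nb,nb]$. The two products $\prod_j(1\pm\eta T^{-2}\sin T(x_j+t))$ are trigonometric polynomials in $Tt$. They are translates of one another, so their constant terms agree. Since $T>nb$, only these terms contribute to the density of $V$. Thus $V$ has the same law under $F_+$ and $F_-$, and Lemma 4.1 applies with $\alpha=0$. ∎

*Remark 4.1.* Reversing a high-frequency component is a known way to defeat translation invariant statistics (cf. Jaming and Kolountzakis, 2003; Bandeira et al., 2020), and Theorem 4.2 is a direct use of that idea. In Theorem 4.1 the two laws of $V$ are close but need not be equal. The imaginary shift in Lemma 4.4 identifies the exact exponent of their distance that matters, and this is where $I(F)$ enters.

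*Remark 4.2.* The results concern one point $y$ and a Lipschitz score. They do not give the constant when $N/n^{3/2}$ stays bounded or when $\log N$ is of the order of $n$. The estimators of Lemma 3.5 are explicit once $A$ and the tuning constants are chosen. The selection rule of Theorem 3.1 proves that adaptation is possible, but it is not offered as a practical procedure.
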